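# Kinematic Wave Limit & Sharp Convergence Rate of a Horizontal Traffic Queue with Diffuse Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicles join a ring road at Poisson times and random locations, move at a speed determined by the gap ahead, and leave after a random trip length. This is the horizontal traffic queue (HTQ) of Motie and Savla, who proposed finding its measure-valued fluid limit and relating it to PDE models of traffic. We do so when the demand and the initial state have bounded densities and the trips cover the ring. The limit is the Lighthill–Whitham–Richards equation, coupled to a transport equation for the remaining trip length. If the speed is a non-decreasing, locally Lipschitz function of the gap that reaches a speed limit, this system has a unique entropy solution for all time. Shocks, empty stretches and stopped traffic are allowed. Without a speed limit, the same holds from an initial density bounded away from zero, until a vacuum forms. With order $n$ vehicles, and on bounded time intervals, every vehicle stays within $O(n^{-1/2}(\log n)^{3/4})$ of its fluid trajectory with high probability. An example at capacity shows that this rate is optimal, so a diffusion limit centered at the fluid solution need not exist. For speed-limited laws we also bound the fluid-scale throughput, and determine it in two cases.

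## 1 Introduction

In a horizontal traffic queue (HTQ), the server is a ring road and the customers are vehicles. Each vehicle appears at a random point, follows the vehicle ahead at a speed $V(y)$ that depends on the gap $y$, and leaves when its trip is complete. Motie and Savla [15] introduced this queue with $V(y)=y^m$. They found its throughput for $m=1$ and gave bounds for $m\neq1$.

Their aim was to understand how a car-following rule determines the performance of the whole road. They close by proposing to add speed limits, to derive fluid and diffusion limits through a measure-valued state descriptor, and to connect the fluid limit with PDE models of traffic. This paper takes up those problems.

Let $\mu(t,x,r)$ be the density of vehicles at location $x$ with remaining trip length $r$. We show that the HTQ with many vehicles is governed by
$$
\partial_t\mu+\partial_x\big(v(\rho)\mu\big)-v(\rho)\,\partial_r\mu=\lambda\varphi(x)\psi(r),\qquad \rho=\int\mu\,dr,\qquad v(\rho)=V(1/\rho). \tag{1}
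$$
Here $\lambda$ is the arrival rate, and $\varphi$ and $\psi$ are the densities of arrival location and trip length. Integrating over $r$ gives the Lighthill–Whitham–Richards (LWR) equation with a source and a sink, of which $\rho$ must be the entropy solution. All results assume bounded densities and trips that cover the ring (Assumption 1).

When $V$ reaches a speed limit at a finite gap, (1) has a unique solution for all time (Theorem 2). We need no concavity of the flux, no bounded variation, and no lower bound on density or speed. For other laws, including $y^m$, we require an initial density bounded away from zero, and the solution lasts until a vacuum forms. None forms if $m<1$ and $\varphi$ is bounded away from zero.

On every compact interval of existence, the HTQ converges to this solution at rate $n^{-1/2}(\log n)^{3/4}$, vehicle by vehicle (Theorem 1). The logarithm cannot be removed. In an example at capacity, the workload exceeds its fluid value by order $\sqrt n(\log n)^{3/4}$, so its diffusion-scaled deviation is not tight (Theorem 3). Theorem 4 applies the limit to throughput.

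There are two obstacles. Each arrival or departure changes a gap by an amount comparable to the gap itself, so the local density has no useful bound on its variation. Also, the departure rate depends on the past trajectories of the vehicles, through a discontinuous velocity field. We first show that cumulative vehicle counts are Lipschitz stable when arrivals and departures are displaced in space-time. We then show that errors in counts control errors in trajectories, and that these control the displacement of departures. Gronwall's inequality closes the loop, and the rate comes from matching random points in the plane.

The passage from car following to LWR with a fixed set of vehicles is well understood; see Di Francesco and Rosini [7] and Holden and Risebro [11]. Radici and Stra [17] allow a prescribed source $g(t,x,\rho)$ by varying the particle masses continuously, and prove subsequential convergence for data of bounded variation. Cardaliaguet and Forcadel [4] treat random routes at one bifurcation. Lane changes are studied in a mean-field regime in [9], and route-dependent LWR models on networks in [3]. To our knowledge, no earlier work derives LWR from individual vehicles that enter at random along a road and leave at their own destinations.

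On the queueing side, our state descriptor is that of Gromoll, Puha and Williams [10] for processor sharing, with a location added. The spatially homogeneous case of (1) is Jin's generalized bathtub model [12]. Our proofs borrow Newell's cumulative counts [16], the doubling of variables of Crandall and Lions [6], and standard regularization and duality arguments for transport equations [1, 2]. They also use the planar matching theorems of [8, 14, 18, 19].

Section 2 gives the setting. Sections 3 and 4 develop deterministic properties of trajectories and of cumulative counts. Section 5 proves the theorems, and Section 6 concludes. Quoted results and estimates on the Poisson input are in the appendix.

### Notations

The ring is $\mathbb T=\mathbb R/L\mathbb Z$. Functions, measures and vehicle configurations on $\mathbb T$ are extended periodically to $\mathbb R$, and trajectories take values in $\mathbb R$. For a curve $\gamma$ on $[s,t]$, we write $[F]_\gamma=F(t,\gamma(t))-F(s,\gamma(s))$. A constant $C$ may change from line to line and never depends on $n$. We set
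$$
\epsilon_n=n^{-1/2}(\log n)^{1/2},\qquad \Delta_n=n^{-1/2}(\log n)^{3/4}.
$$

## 2 The Scaled Horizontal Traffic Queue Setup

### 2.1 Dynamics of the vehicles

A *speed law* is a continuous non-decreasing function $V:[0,\infty)\to[0,\infty)$ with $V(0)=0$ that is locally Lipschitz on $(0,\infty)$. It is *limited* if it is constant on $[\bar y,\infty)$ for some $\bar y>0$, and *unlimited* otherwise. Thus $y^m$ is unlimited, while $\min\{y^m,\bar v\}$ and $\min\{(y-y_0)_+,\bar v\}$ are limited.

Vehicle $k$ arrives at time $s_k$ and location $z_k$, with trip length $r_k\in(0,R]$. In the $n$-th system it moves according to
$$
\dot x_k=V(ny_k), \tag{2}
$$
where $y_k$ is the distance to the next vehicle ahead. A lone vehicle has $y_k=L$. The vehicle departs at the time $\theta_k$ when it reaches $q_k=z_k+r_k$.

Arrivals and departures are called *jumps*. The smallest gap cannot decrease between jumps. Hence the dynamics is well defined, and vehicles never meet, provided no vehicle arrives at an occupied point.

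Let $N^n(t,J)$ be the number of vehicles in an arc $J$. The state descriptor is
$$
\mu^n_t=\frac1n\sum_{k:\,s_k\le t<\theta_k}\delta_{(x_k(t),\,q_k-x_k(t))}.
$$

### 2.2 The input process

The triples $(s_k,z_k,r_k)$ form a Poisson process of intensity $n\Lambda$, where
$$
\Lambda(ds,dz,dr)=\big(\delta_0(ds)\,\rho_0(z)\psi_0(z,r)+\lambda\,ds\,\varphi(z)\psi(r)\big)\,dz\,dr .
$$
Here $\lambda>0$, $\rho_0\ge0$, $\varphi$ is a probability density on $\mathbb T$, and $\psi$ and $\psi_0(z,\cdot)$ are probability densities on $[0,R]$. The first term describes the initial vehicles, and $\rho_0=0$ gives an empty road. Put $a=\lambda\varphi$ and $A=\sup a$.

The following assumption is in force throughout.

**Assumption 1.** There are $K\ge2$ and $r_0>0$ such that:

- (a) $\varphi,\psi,\rho_0,\psi_0\le K$;
- (b) $\psi$ and every $\psi_0(z,\cdot)$ give mass at least $1/K$ to $(r_0,R]$, and every interval of length $r_0$ has positive $\varphi$-mass.

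Part (b) is what we mean by trips covering the ring. If $\varphi$ has full support, it follows from (a) with $r_0=1/(2K)$. For an empty road with $\operatorname{supp}\varphi=[0,\ell_0]$ and $\operatorname{supp}\psi=[0,R]$, it amounts to $\ell_0+R>L$.

**Remark 1.** The $n$-th system is an HTQ with the fixed law $V$ and arrival rate $\lambda$, in which the ring and the trips are $n$ times longer, observed at time $nt$. For $V(y)=y^m$ it is also the queue of [15] on the ring of length $L$, with arrival rate $\lambda n^{1-m}$, observed at time $n^mt$.

### 2.3 Problem statement

Let $v(\rho)=V(1/\rho)$ and $f(\rho)=\rho v(\rho)$, with $v(0)=V(\bar y)$ for a limited law.

**Definition 1 (Fluid Solution).** A fluid solution on $[0,T]$ is a bounded function $\mu\ge0$ on $[0,T]\times\mathbb T\times[0,R]$, with $\rho=\int\mu\,dr$, that satisfies the following.

- (F0) If $V$ is unlimited, then $\operatorname{ess\,inf}\rho>0$.
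- (F1) For every $t\le T$ and every $C^1$ function $\phi(s,x,r)$ vanishing at $r=0$,
$$
\iint\phi(t,\cdot)\,\mu(t)=\int_{s\le t}\phi\,d\Lambda+\int_0^t\!\!\iint\big(\partial_s\phi+v(\rho)(\partial_x\phi-\partial_r\phi)\big)\mu .
$$
- (F2) For some bounded $e\ge0$, the function $\rho\in C([0,T];L^1(\mathbb T))$ is the entropy solution of $\partial_t\rho+\partial_xf(\rho)=a-e$ with initial value $\rho_0$.

Entropy solutions are recalled in Fact A of the appendix. Lemma 2 will show that $e$ is the rate at which mass reaches $r=0$. Our objective is to prove that a fluid solution exists, is unique, and approximates the HTQ.

It is convenient to truncate $v$. For a limited law, $\bar y$ is as above. For an unlimited law and a given fluid solution, choose $\bar y$ so that $\rho\ge3/\bar y$. In both cases put $\bar\rho=1/\bar y$ and $\bar v=V(\bar y)$, and redefine
$$
v(\rho)=V\big(1/\max\{\rho,\bar\rho\}\big),\qquad f(\rho)=\rho v(\rho),\qquad\rho\in\mathbb R .
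$$
This does not change the fluid solution, and the vehicles still obey the original $V$. Now $v$ is locally Lipschitz and non-increasing, with values in $[0,\bar v]$.

## 3 Trajectory Properties of the Horizontal Traffic Queue

### 3.1 Flows and their departure rates

**Definition 2 (Flow).** A flow is a Lipschitz function $X(t;s,z)$ of $0\le s\le t\le T$ and $z\in\mathbb R$, non-decreasing in $t$ and in $z$, such that
$$
X(s;s,z)=z,\qquad X(t;s,z+L)=X(t;s,z)+L,\qquad X(t;\tau,X(\tau;s,z))=X(t;s,z).
$$

Let each element $(s,z,r)$ of $\Lambda$ travel along $X(\cdot;s,z)$ until it reaches $z+r$. This defines a measure $\mu^X_t$ of positions and remaining lengths, its position marginal $\rho^X_t$, and a measure $e^X$ of departure times and locations.

Put $u(t,x)=\limsup_{j\to\infty} j\,(X(t+1/j;t,x)-x)$. Every trajectory satisfies $\dot X=u(t,X)$ for almost every $t$. By the chain rule, $\mu^X$ satisfies (F1) with $u$ in place of $v(\rho)$, and
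$$
\partial_t\rho^X+\partial_x(u\rho^X)=a-e^X. \tag{3}
$$

A flow might compress many departures into a short time. The next lemma rules this out when the density is bounded.

**Lemma 1 (Bound on the Departure Rate).** Let $X$ be a flow whose measures $\rho^X_t$ have uniformly bounded densities, and suppose $u\rho^X\le F$ for a constant $F>0$. For every $t$, the image of $\Lambda|_{\{s\le t\}}$ under
$$
(s,z,r)\mapsto\big(X(t;s,z),\,z+r-X(t;s,z)\big)
$$
has density at most $C\rho^X(t,x)$ on $\mathbb T\times[-1,R]$. Moreover, $e^X\le Cu\rho^X$. The constant depends only on $F,\lambda,\varphi,K,r_0,R$.

*Proof.* By compactness, there is $\eta\in(0,\min\{1,r_0\})$ such that every interval of length $r_0-\eta$ has $\varphi$-mass at least $\eta$. Let $\Lambda_0$ be the $(s,z)$-marginal of $\Lambda$. Fix $t$ and an interval $I=[x_1,x_2]$ of length at most $\eta$. Put
$$
\mathcal B=\{(s,z):s\le t,\ X(t;s,z)\in I\},\qquad w(z)=\big|\{s:(s,z)\in\mathcal B\}\big| .
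$$
Let $\omega$ be the $z$-marginal of $\Lambda_0|_{\mathcal B}$, so that $\omega\ge\lambda\varphi w\,dz$. Let $G(x)=\omega([x-r_0,x])$.

An element counted by $G(x_2)$ with $r>r_0$ is still on the road at time $t$. Hence $G(x_2)\le K\int_I\rho^X(t)$.

If $x<x_1$, an element counted by $G(x)$ with $r>r_0$ passes $x$ at a time $\tau$ with $(\tau,x)\in\mathcal B$. Changing variables by $dx=u\,d\tau$ along trajectories shows that, for almost every $x$, mass passes $x$ at rate $u\rho^X\le F$. Therefore $G(x)\le KFw(x)$ for almost every $x<x_1$.

Now let $x\le x_2$. For $z\in[x-r_0,x-\eta]$, the interval $[z-r_0,z]$ contains $[x-r_0-\eta,x-r_0]$. Thus
$$
G(x)\ge\lambda\int_{x-r_0}^{x-\eta}\varphi w\,dz\ge\frac{\lambda\eta}{KF}\,\omega([x-r_0-\eta,x-r_0]),
$$
and so $G(x-\eta)\le(1+KF/(\lambda\eta))\,G(x)$. Iterating a bounded number of times gives
$$
\Lambda_0\{(s,z)\in\mathcal B:\ X(t;s,z)-z\le R+1\}\le C\int_I\rho^X(t). \tag{4}
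$$

Given $(s,z)$, the trip length has density at most $K$. Also, $z+r-X\ge-1$ implies $X-z\le R+1$. So (4) proves the first claim. For $\phi\ge0$, the same change of variables and (4) give
$$
\int\phi\,de^X\le K\int\!\!\int_s^T(\phi u)(t,X(t;s,z))\,\mathbf 1_{\{X-z\le R\}}\,dt\,d\Lambda_0\le C\iint\phi\,u\rho^X .\qquad\square
$$

### 3.2 Trajectories of a fluid solution

Put $B(x,z)=\lfloor(x-z)/L\rfloor+z/L+1/2$. This is periodic in $z$. In $x$ it is a right-continuous staircase with unit steps on $z+L\mathbb Z$, and $|B(x,z)-x/L|\le1/2$. For a finite signed measure $\zeta$ on $[0,T]\times\mathbb T$, let
$$
\Sigma_\zeta(t,x)=\int_{[0,t]\times\mathbb T}B(x,z)\,\zeta(ds,dz).
$$

Let $\rho$ be an entropy solution with initial value $\rho_0$ and bounded source $g$. Its *net input* is $\zeta=\delta_0\otimes\rho_0+g\,dt\,dx$. Define
$$
Q(t,x)=\int_0^tf(\rho(s,x))\,ds,\qquad U=\Sigma_\zeta-Q,\qquad S(t,x)=\int_{\mathbb T}B(x,z)g(t,z)\,dz .
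$$
Then $\partial_xU=\rho$, $\partial_tU=S-f(\rho)$ and $\partial_xS=g$. We use the locally Lipschitz versions of $U$ and $Q$.

For a Lipschitz curve $\gamma$ on $[s,t]$, the *net mass overtaken* by $\gamma$ is
$$
O(\gamma)=[U]_\gamma-\int_s^tS(\tau,\gamma(\tau))\,d\tau=\lim_{\eta\to0}\int_s^t\big(\rho_\eta\dot\gamma-f(\rho)_\eta\big)(\tau,\gamma(\tau))\,d\tau. \tag{5}
$$
The subscript denotes convolution in $x$ with a smooth probability kernel of width $\eta$. The limit is uniform in $\gamma$, because $U$ and $S$ are Lipschitz in $x$.

**Lemma 2 (Fluid Trajectories).** For every fluid solution there is a flow $X$, with speeds at most $\bar v$, that has the following properties.

- (a) $\mu=\mu^X$, $f(\rho)=u\rho$ and $e=e^X$.
- (b) $O(\xi)=0$ for every piece $\xi$ of a trajectory.
- (c) Let $\xi$ be a trajectory and $\gamma$ a Lipschitz curve on $[s,t]$, with $\gamma(s)=\xi(s)$. If $V$ is limited, assume $\gamma\ge\xi$ and $\dot\gamma\le\bar v$. If $V$ is unlimited, assume only that $\gamma-\xi$ does not change sign. Then
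$$
\bar\rho\,|\gamma(t)-\xi(t)|\le|O(\gamma)|+A\int_s^t|\gamma-\xi|\,d\tau .
$$

*Proof.* Put $\tilde\rho=\rho+(\bar\rho-\rho)_+$ and $\tilde f=f(\rho)+\bar v(\bar\rho-\rho)_+$. Then $\tilde\rho\ge\bar\rho$ and $\tilde f=v(\rho)\tilde\rho$. Adding the entropy inequality (18) at level $\bar\rho$ to the equation for $\rho$ gives $\partial_t\tilde\rho+\partial_x\tilde f\le A$. Hence, for Lipschitz curves $\gamma_1\le\gamma_2$,
$$
\Big[\int_{\gamma_1}^{\gamma_2}\tilde\rho_\eta\,dx\Big]_s^t\le\int_s^t\big(A(\gamma_2-\gamma_1)+j(\gamma_2)-j(\gamma_1)\big)d\tau,\qquad j(\gamma)=\tilde\rho_\eta\dot\gamma-\tilde f_\eta. \tag{6}
$$

The field $v^\eta=\tilde f_\eta/\tilde\rho_\eta$ takes values in $[0,\bar v]$. It is continuous, as is its $x$-derivative, and it tends to $v(\rho)$ almost everywhere. Let $X^\eta$ be its flow. Since $j$ vanishes on the trajectories of $X^\eta$, (6) and Gronwall's inequality show that $X^\eta$ is Lipschitz in $z$, uniformly in $\eta$. The speed bound and the semigroup property give the same in $s$ and $t$. A subsequence therefore converges uniformly to a flow $X$.

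(a) Let $\phi_0\in C^1(\mathbb T\times\mathbb R)$ vanish for $r\le0$. In (F1), take
$$
\phi(s,z,r)=\phi_0\big(X^\eta(t;s,z),\,z+r-X^\eta(t;s,z)\big).
$$
This vanishes at $r=0$, is uniformly Lipschitz, and satisfies $\partial_s\phi+v^\eta(\partial_z\phi-\partial_r\phi)=0$. The last term of (F1) is thus at most $C\|v^\eta-v(\rho)\|_{L^1}$ in absolute value. Letting $\eta\to0$ gives $\mu=\mu^X$.

So (F1) holds with both $u$ and $v(\rho)$. For smooth $\chi$, the function $\phi=-\int_0^r\chi(s,x+r')\,dr'$ has $\partial_x\phi-\partial_r\phi=\chi(s,x)$. It follows that $u\rho=f(\rho)$, and then (3) gives $e=e^X$.

(b) Let $H_\eta$ be the distribution function of the kernel. By (a), the integral in (5) for $\gamma=\xi$ equals
$$
\int\Big[H_\eta\big(\xi(\tau)-X(\tau;s',z)\big)\Big]_{\tau=\tau_1}^{\tau=\tau_2}\,\Lambda(ds',dz,dr),
$$
where $[\tau_1,\tau_2]$ is the part of $[s,t]$ that the element spends on the road. Only a bounded range of $z$ contributes. Since $\rho(s),\rho(t),a,e$ are bounded, almost every element is off the curve $\xi$ at both $\tau_1$ and $\tau_2$. Trajectories do not cross, so it is on the same side at both times. The integral therefore tends to zero.

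(c) Suppose $\gamma\ge\xi$. Apply (6) with $\gamma_1=X^\eta(\cdot;s,\xi(s))$ and $\gamma_2=\gamma+\|\gamma_1-\xi\|_\infty$. Then $j(\gamma_1)=0$ and
$$
j(\gamma_2)=\rho_\eta\dot\gamma-f(\rho)_\eta+\big((\bar\rho-\rho)_+\big)_\eta(\dot\gamma-\bar v).
$$
The last term is non-positive for a limited law and zero for an unlimited one. Letting $\eta\to0$ gives the claim. If the law is unlimited and $\gamma\le\xi$, shift $\gamma$ backward instead and exchange the two curves. $\square$

### 3.3 Trajectories of the vehicles

For a limited law, Lemma 2(c) will stop a vehicle from getting ahead of the fluid. The next lemma will stop it from falling behind.

A *tracer* is a point that moves with a vehicle whenever it is level with one, and otherwise moves at speed $\bar v$. It does not affect the vehicles. The path of each vehicle is a piece of a tracer.

**Lemma 3 (Distance Ahead of a Tracer).** Let $V$ be limited. On $[s,t]$, let $\xi$ be a tracer and let $\gamma\ge\xi$ be a Lipschitz curve with $\dot\gamma\le\bar v$. Suppose $N$ vehicles lie strictly between the curves at time $t$, and $D$ vehicles depart strictly between them during $(s,t]$. Then
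$$
\gamma(t)-\xi(t)\le\gamma(s)-\xi(s)+\frac{\bar y}{n}(1+N+D).
$$

*Proof.* Cut $[\xi,\gamma]$ at the vehicles, and let $P$ be the sum of $(\text{length}-\bar y/n)_+$ over the pieces. If a piece is longer than $\bar y/n$, its rear endpoint moves at speed $\bar v$, so the piece does not grow. Thus $P$ does not increase between jumps. An arrival does not increase $P$, and a departure between the curves increases it by at most $\bar y/n$. Finally, $P(s)\le\gamma(s)-\xi(s)$ and $\gamma(t)-\xi(t)\le P(t)+(N+1)\bar y/n$. $\square$

## 4 Cumulative Count Properties of the Horizontal Traffic Queue

In this section the input is any finite set of triples for which (2) is well defined.

The net input $\zeta^n$ has mass $1/n$ at each point $(s_k,z_k)$ and mass $-1/n$ at each point $(\theta_k,q_k)$. Let $nQ^n(t,x)$ count the passages of $x\in\mathbb T$ up to time $t$, where vehicle $k$ has passed the points of $[z_k,x_k(t\wedge\theta_k))$. Put $U^n=\Sigma_{\zeta^n}-Q^n$.

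While on the road, vehicle $k$ contributes $\lfloor(x-x_k(t))/L\rfloor/n$ plus a constant to $U^n$. Afterwards it contributes a constant. So $U^n(t,\cdot)$ is a right-continuous staircase with a step $1/n$ at each vehicle. For a curve on $[s,t]$, put
$$
O^n(\gamma)=[U^n]_\gamma-\int_{(s,t]\times\mathbb T}B(\gamma(\tau),z)\,\zeta^n(d\tau,dz).
$$
Then $nO^n(\gamma)$ is the net number of vehicles that $\gamma$ overtakes, a vehicle level with $\gamma$ being counted as behind it. It is zero along the path of a vehicle. For $\xi\le\gamma$, the definition gives the balance
$$
[U^n]_\gamma-[U^n]_\xi=O^n(\gamma)-O^n(\xi)+\zeta^n\{s<\tau\le t,\ \xi(\tau)<z\le\gamma(\tau)\}. \tag{7}
$$

### 4.1 Small perturbations of the input

The measures $\zeta^n$ and $\zeta$ are mutually singular, so we need a weak notion of closeness.

**Definition 3 (Small Measure).** Let $\sigma\ge0$, and let $\beta:[0,T]\to[0,\infty)$ be non-decreasing. A signed measure $\zeta$ is $(\sigma,\beta)$*-small* on $[0,T]$ if there are functions $Z^\pm(t,x)$ such that:

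- (S1) $Z^+-\Sigma_\zeta$ and $\Sigma_\zeta-Z^-$ are non-negative, periodic in $x$, and non-decreasing in $t$;
- (S2) $Z^\pm(t,\cdot)$ is $\beta(t)$-Lipschitz;
- (S3) $Z^+(t,x)-Z^-(t,x)\le\sigma+\int_0^t\beta$.

Sums and differences of small measures are small, and the parameters add.

**Lemma 4 (Examples of Small Measures).** The constants below depend only on $L$.

(a) A measure of total variation at most $\sigma$ is $(C\sigma,C\sigma)$-small. So is a measure carried by time $0$ whose value on every arc lies in $[-\sigma,\sigma]$.

(b) Let $0<\ell\le L/4$. Let $\pi$ be a finite measure on pairs $((s,z),(s',z'))$, with $s,s'\in[0,\infty]$ and $\operatorname{dist}(z,z')\le\ell$. Suppose that, for every $t\le T$ and every arc $J$ of length $\ell$,
$$
\pi\{z\in J,\ \min(s,s')\le t,\ \max(s,s')\ge t-\ell\}\le\ell\beta(t). \tag{8}
$$
Then the difference of the two marginals of $\pi$ is $(C\ell\beta(T),C\beta)$-small on $[0,T]$.

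*Proof.* (a) In the first case take $Z^\pm=\zeta([0,t]\times\mathbb T)\,x/L\pm\frac12|\zeta|([0,t]\times\mathbb T)$. In the second case, the superlevel sets of $B(x,\cdot)$ are arcs. So $\Sigma_\zeta$ is within $2\sigma$ of $\zeta(\{0\}\times\mathbb T)\,x/L$, and we take this linear function plus or minus $2\sigma$.

(b) Let $\zeta$ be the difference of the marginals. Put
$$
\tilde B(x,z)=\frac1{2\ell}\int_{z-\ell}^{z+\ell}B(x,z'')\,dz'',\qquad\chi(x,z)=\Big(2-\frac{\operatorname{dist}(x,z)}{\ell}\Big)_++\frac{2\ell}L .
$$
The formula for $B$ gives $|B(x,z')-\tilde B(x,z)|\le\chi(x,z)$ whenever $\operatorname{dist}(z,z')\le\ell$. Define
$$
\tilde\Sigma(t,x)=\int\tilde B(x,z)(\mathbf 1_{s\le t}-\mathbf 1_{s'\le t})\,d\pi,\qquad Y(t,x)=\int\chi(x,z)(\mathbf 1_{s\le t}+\mathbf 1_{s'\le t})\,d\pi .
$$
Both functions $Y\pm(\tilde\Sigma-\Sigma_\zeta)$ are non-negative, periodic, and non-decreasing in $t$. Since $\partial_x\tilde B=(2\ell)^{-1}\mathbf 1_{\{\operatorname{dist}(x,z)\le\ell\}}$, (8) shows that $\tilde\Sigma(t,\cdot)$ is $\beta(t)$-Lipschitz.

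Let $\bar Y(t,x)=\ell^{-1}\int_{t-\ell}^tY(\tau,x)\,d\tau$, with $Y=0$ at negative times. By (8), $Y(t,x)-Y(t-\ell,x)\le C_1\ell\beta(t)$. Hence
$$
\bar Y(0,\cdot)=0,\qquad\partial_t\bar Y\le C_1\beta,\qquad0\le Y-\bar Y\le C_1\ell\beta .
$$
Only pairs with $s$ or $s'$ in $[t-\ell,t]$ contribute to $Y-\bar Y$, so (8) also shows that $Y-\bar Y$ is $C\beta(t)$-Lipschitz in $x$. The required functions are $Z^\pm=\tilde\Sigma\pm\big(Y-\bar Y+C_1\int_0^t\beta\big)$. $\square$

### 4.2 Comparison with an entropy solution

**Proposition 1 (Stability of Counts).** Let $\rho$ be an entropy solution on $[0,T]$ with bounded source $g$ and net input $\zeta$. If $V$ is unlimited, assume $\rho\ge3\bar\rho$. Let $n\ge\bar y^4$, and suppose that $\zeta^n-\zeta$ is $(\sigma,\beta)$-small on $[0,T']$, where $T'\le T$ and $\beta\le\bar\rho/2$. Put
$$
E(t)=\sigma+n^{-1/2}+\int_0^t\beta .
$$
Then, for all $t\le T'$, all $x$, all arcs $J$, and all Lipschitz curves $\gamma$ on $[s,t]$,
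$$
|Q^n(t,x)-Q(t,x)|\le CE(t),\qquad\Big|\frac{N^n(t,J)}n-\int_J\rho(t)\Big|\le CE(t)+L\beta(t), \tag{9}
$$
$$
|O^n(\gamma)-O(\gamma)|\le CE(t)+\int_s^t\beta|\dot\gamma|\,d\tau. \tag{10}
$$
The constant depends only on $V,\bar y,L,T,\|\rho_0\|_\infty,\|g\|_\infty$.

*Proof.* Let $\Sigma=\Sigma_{\zeta^n-\zeta}$, and take $Z^\pm$ from Definition 3.

*Step 1: increments along curves.* We claim that
$$
[Z^-]_\gamma-\int_s^t\beta|\dot\gamma|\ \le\ \int_{(s,t]\times\mathbb T}B(\gamma(\tau),z)\,d(\zeta^n-\zeta)\ \le\ [Z^+]_\gamma+\int_s^t\beta|\dot\gamma|. \tag{11}
$$
Take partitions $(t_j)$ of $[s,t]$ that contain all jump times. As the mesh tends to zero, the sums of $\Sigma(t_j,\gamma(t_j))-\Sigma(t_{j-1},\gamma(t_j))$ converge to the middle term. By (S1), each summand is at most the corresponding difference of $Z^+$. By (S2), replacing $Z^+(t_{j-1},\gamma(t_j))$ with $Z^+(t_{j-1},\gamma(t_{j-1}))$ costs at most $\beta(t_{j-1})|\gamma(t_j)-\gamma(t_{j-1})|$. The sum then telescopes. The lower bound is symmetric. Consequently,
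$$
[U^n-Z^+]_\gamma\le O^n(\gamma)+\int_s^t(S+\beta|\dot\gamma|),\qquad[U^n-Z^-]_\gamma\ge O^n(\gamma)+\int_s^t(S-\beta|\dot\gamma|), \tag{12}
$$
with $S$ evaluated along $\gamma$.

*Step 2: upper bound on $U^n$.* Let $\rho^\nu$ be the viscous approximation in Fact A, and put
$$
U^\nu=\Sigma_\zeta-\int_0^t\big(f(\rho^\nu)-\nu\partial_x\rho^\nu\big)\,ds .
$$
Then $\partial_xU^\nu=\rho^\nu$. The difference $U^\nu-U$ tends to zero uniformly, because its spatial mean and the $L^1$ norm of its $x$-derivative do. Define
$$
M(t)=\max_{x,x'}\Big\{U^n(t,x)-Z^+(t,x)-U^\nu(t,x')-\tfrac{\sqrt n}2(x-x')^2\Big\}.
$$
The maximum is attained, since the expression is upper semicontinuous, is invariant under a common shift by $L$, and tends to $-\infty$ as $|x-x'|\to\infty$. By (S1), $M(0)\le Cn^{-1/2}$. At a maximizer with $t>0$,
$$
p:=\sqrt n(x-x')=\rho^\nu(t,x'),\qquad\partial_x\rho^\nu(t,x')\ge-\sqrt n .
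$$
In particular $|p|\le C$, and $|S(\tau,x)-S(\tau,x')|\le Cn^{-1/2}$ for all $\tau$.

For any curve $\gamma$ ending at $(t,x)$, we can bound $M(s)$ from below by using the point $(\gamma(s),x')$. A constant curve has $O^n\le0$. With this choice, (12) shows that $\limsup_{t\downarrow0}M(t)\le M(0)$, and that $M$ minus a linear function is non-increasing on each $[t_0,T']$ with $t_0>0$. That linear function may depend on $n$, $\nu$ and $t_0$. It therefore suffices to bound $M'(t)$ at times of differentiability that are not jump times.

At such a time, let $\gamma$ be $C^1$ with terminal speed $c\ge0$, and suppose $O^n(\gamma)\le0$ on short intervals ending at $t$. Then (12) gives
$$
M'(t)\le f(p)-(p-\beta)c+Cn^{-1/2}+\nu\sqrt n, \tag{13}
$$
where $\beta=\beta(t)$. Put $\beta'=\beta+\bar y/(2\sqrt n)$, so that $\beta'\le\bar\rho$.

If $p\le\beta$, take a constant curve and use $f(p)\le\bar v\beta$.

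If $p>\beta$, there is a vehicle at $x$, since otherwise moving $x$ backward would increase the expression. Let $y$ be its gap and take $\gamma$ to be its path, so that $c=V(ny)$. Comparing $x$ with $x+y$ gives
$$
\frac1{ny}\le p+\beta+\frac{\sqrt n\,y}2 .
$$
If $ny\le\bar y$, this yields $c\ge v(p+\beta')$. If $ny>\bar y$, the same holds because $c\ge\bar v$. Thus $f(p)-(p-\beta)c\le C\beta'$.

Integrating (13) and letting $\nu\to0$, we obtain $U^n-U\le Z^++CE$.

*Step 3: lower bound on $U^n$.* Now define
$$
M(t)=\max_{x,x'}\Big\{U^\nu(t,x')-U^n(t,x-)+Z^-(t,x)-\tfrac{\sqrt n}2(x-x')^2\Big\}.
$$
The left limit makes the expression upper semicontinuous. We apply (12) to curves shifted slightly backward and let the shift tend to zero. Again $M(0)\le Cn^{-1/2}$. Lines of slope $V(nL)$ have $O^n\ge0$, and they give the same one-sided regularity of $M$ as before.

At a maximizer, $p:=\sqrt n(x'-x)=\rho^\nu(t,x')$ and $\partial_x\rho^\nu(t,x')\le\sqrt n$. Moving $x$ backward shows that $p\ge-\beta$. For a curve with $O^n\ge0$ and terminal speed $c\ge0$,
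$$
M'(t)\le(p+\beta)c-f(p)+Cn^{-1/2}+\nu\sqrt n .
$$

If there is no vehicle at $x$, a constant curve has $O^n=0$ for a short time, and $-f(p)\le\bar v\beta$.

Otherwise follow the vehicle at $x$. Let $y$ be its gap and $y'=\min\{y,\bar y/n\}$. Comparing $x$ with $x+y'$ gives
$$
1/(ny')\ge p-\beta'. \tag{14}
$$
We claim that $c=V(ny')$. For a limited law this is immediate. For an unlimited law, comparing $x'$ with $x'+\eta$ and using $\partial_xU\ge3\bar\rho$ gives
$$
p\ge3\bar\rho-\sqrt n\,\eta/2-2\|U^\nu-U\|_\infty/\eta .
$$
So $p>2\bar\rho$ once $\nu$ is small, uniformly in $t$. Then (14) forces $ny'<\bar y$, and $y'=y$, as needed. By (14), $c\le v(p-\beta')$, and hence $(p+\beta)c-f(p)\le C\beta'$.

As in Step 2, it follows that $U^n-U\ge Z^--CE$.

*Step 4: conclusion.* With (S3), the two bounds give $|U^n-U-Z^\pm|\le CE$. Since $Q-Q^n=U^n-U-\Sigma$ and $Z^-\le\Sigma\le Z^+$, the first bound in (9) follows. The second follows from (S2), and (10) follows from (11). $\square$

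## 5 Fluid Limit Analysis

### 5.1 Convergence

Given a fluid solution, let $X$ be the flow from Lemma 2. We call $X_k(t)=X(t;s_k,z_k)$ the *nominal trajectory* of vehicle $k$. Its *nominal departure time* $\bar\theta_k$ is the first time that $X_k$ reaches $q_k$, and is $\infty$ if this does not happen by time $T$.

**Theorem 1.** Let $V$ be any speed law, let Assumption 1 hold, and let $\mu$ be a fluid solution on $[0,T]$. Fix $\alpha>0$ and a Lipschitz function $\phi(x,r)$ vanishing at $r=0$. There is $C$ such that, for all large $n$, the following holds with probability at least $1-n^{-\alpha}$.

For all $t\le T$, every vehicle on the road satisfies
$$
|x_k(t)-X_k(t)|\le C(\epsilon_n+t\Delta_n), \tag{15}
$$
and, for all $x$ and all arcs $J$,
$$
|Q^n(t,x)-Q(t,x)|+\Big|\frac{N^n(t,J)}n-\int_J\rho(t)\Big|+\Big|\int\phi\,d\mu^n_t-\iint\phi\,\mu(t)\Big|\le C\Delta_n. \tag{16}
$$

*Proof.* Work on the event where properties (G1)–(G4) of Lemma 5 hold. Let
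$$
d(t)=\max_k\ \sup\{|x_k(\tau)-X_k(\tau)|:\ s_k\le\tau\le t\wedge\theta_k\},
$$
with $\sup\emptyset=0$. This function is continuous and non-decreasing, and $d(0)=0$. Let $T'$ be the first time it reaches $n^{-1/3}$, or $T$ if there is none. We work on $[0,T']$.

*Trajectories control departures.* Pair each nominal departure $(\bar\theta_k,q_k)$ with the actual departure $(\theta_k,q_k)$, giving the pair mass $1/n$. Suppose that $\min(\theta_k,\bar\theta_k)\le t$ and $\max(\theta_k,\bar\theta_k)\ge t-\epsilon_n$. The first condition gives $X_k(t)\ge q_k-d(t)$. The second gives $X_k\le q_k+d(t)$ at time $\max(s_k,t-\epsilon_n)$. Hence
$$
|X_k(t)-q_k|\le d(t)+\bar v\epsilon_n .
$$
By (G3), condition (8) holds with $\ell=\epsilon_n$ and $\beta=C(\epsilon_n+d)$. Together, Lemma 4 and (G1) show that $\zeta^n-\zeta$ is $(C\epsilon_n,\beta)$-small with $\beta=C(\Delta_n+d)$. For large $n$, Proposition 1 applies, with error at most a constant times
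$$
E_0(t)=\epsilon_n+t\Delta_n+\int_0^td(\tau)\,d\tau .
$$

*Counts control trajectories.* Fix a vehicle $k$ on the road at time $t$. Let $s$ be the last time up to $t$ at which $x_k=X_k$, and restrict both curves to $[s,t]$. We have $O^n(x_k)=0$, and $O(X_k)=0$ by Lemma 2(b). Integration by parts gives
$$
\int_s^t\beta\dot x_k\le\int_s^t\beta\dot X_k+2\beta(t)d(t)\le\bar v\int_0^t\beta+Cn^{-2/3}.
$$
So (10) yields $|O(x_k)|+|O^n(X_k)|\le CE_0(t)$.

If $V$ is unlimited, or if $x_k\ge X_k$ on $[s,t]$, Lemma 2(c) gives $|x_k(t)-X_k(t)|\le CE_0(t)$.

In the remaining case, apply Lemma 3 with $\xi=x_k$ and $\gamma=X_k$. By (7), $N+D$ is at most $nO^n(X_k)$ plus the number of arrivals between the curves. An arrival between them at time $\tau$ is within $d(\tau)$ of $X_k(\tau)$. Covering this strip by rectangles of duration $\epsilon_n$ and using (G2), we find at most $CnE_0(t)$ such arrivals. Again $|x_k(t)-X_k(t)|\le CE_0(t)$.

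*Conclusion.* We have shown that $d\le CE_0$ on $[0,T']$. Gronwall's inequality gives $d(t)\le C(\epsilon_n+t\Delta_n)$. Thus $T'=T$ for large $n$, which proves (15).

The first two terms of (16) are bounded by (9). For the third, extend $\phi$ by zero to $r\le0$. Replacing actual by nominal trajectories changes each vehicle's value of $\phi$ by at most $Cd(T)$. This includes a vehicle that has departed, since its nominal remaining length is at most $d(T)$. Now use (G4). $\square$

### 5.2 Existence and uniqueness

**Theorem 2.** Let Assumption 1 hold.

(a) If $V$ is limited, there is a unique fluid solution on every interval $[0,T]$.

(b) If $V$ is unlimited and $\inf\rho_0>0$, there is $T_*\in(0,\infty]$ such that a unique fluid solution exists on $[0,T]$ for every $T<T_*$. If $T_*<\infty$, the essential infimum of $\rho$ over $[0,T_*)\times\mathbb T$ is zero.

(c) In (b), if $\inf\varphi>0$ and $V(y)/y\to0$ as $y\to\infty$, then $T_*=\infty$.

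*Proof.* By Theorem 1, any two fluid solutions are limits in probability of the same sequence. This proves uniqueness in all cases.

(a) We first construct a flow. Put $h=n^{-1/4}$, and postpone each arrival at a positive time to the next multiple of $h$. By Bernstein's inequality and a grid of arcs, the following holds with probability tending to one. Each arc $J$ receives at most $nK|J|+n^{2/3}$ initial vehicles, and at most $nhA|J|+n^{2/3}$ vehicles from each batch. Fix realizations with this property for which (2) is well defined, and for which the empirical measures of initial and later vehicles converge weakly to the two parts of $\Lambda$.

Number the vehicles in spatial order. If $i$ minimizes $x_{i+j}-x_i$, then $y_{i+j}\ge y_i$. So this minimum does not decrease between jumps, and the largest number of vehicles in an arc of given length can increase only at a batch. Since $n^{2/3}/h=o(n)$,
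$$
N^n(t,J)\le n(K+AT)|J|+o(n)\qquad\text{uniformly in }t\le T\text{ and }J. \tag{17}
$$

Let $X^n(t;s,z)$ be the tracer started at $(s,z)$. Tracers have speeds in $[0,\bar v]$ and satisfy the monotonicity and the identities in Definition 2. A vehicle can get strictly between two tracers only by arriving there. For $z\le z'\le z+L$, Lemma 3 and (17) therefore show that $b(t)=X^n(t;s,z')-X^n(t;s,z)$ satisfies
$$
b(t)\le C(z'-z)+\bar yA\int_s^tb\,d\tau+o(1).
$$
Thus $b\le C(z'-z)+o(1)$. By the speed bound and the semigroup property, $X^n$ is uniformly Lipschitz in all variables up to an error $o(1)$. A subsequence converges uniformly to a flow $X$.

Trip lengths have conditional densities. Hence almost no element of $\Lambda$ has a trajectory that rests at its destination for a positive time, or is exactly there at a prescribed time. It follows that the empirical measures of positions and of departures converge weakly to $\rho^X_t$ and $e^X$. Also, $Q^n(t,\cdot)$ converges weakly to $\int_0^tu\rho^X$. By (17), $\rho^X\le K+AT$. By Lemma 1, $\mu^X$ and $e^X$ are bounded.

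Let $\hat\rho$ be the entropy solution with initial value $\rho_0$ and source $a-e^X$, and let $\zeta$ be its net input. Fix a small $\ell$, and divide $[0,T]\times\mathbb T$ into rectangles of diameter at most $\ell$. In each rectangle, couple as much of $a$ as possible with the empirical arrivals, and as much of $e^X$ as possible with the empirical departures. These couplings satisfy (8) with $\beta=C\ell$. The unmatched mass tends to zero, as does the largest initial discrepancy over arcs.

By Lemma 4, $\zeta^n-\zeta$ is $(C\ell,C\ell)$-small for large $n$. Apply Proposition 1, and let $n\to\infty$ and then $\ell\to0$. We obtain $\rho^X=\hat\rho$ and $u\rho^X=f(\hat\rho)$. Thus $\mu^X$ satisfies (F1) and (F2).

(b) For $0<\varrho<\inf\rho_0$, apply (a) to the limited law $V(\min\{y,1/\varrho\})$. As long as the density is at least $\varrho$, the two laws have the same fluid solutions. Since $e$ is bounded, Fact A shows that the infimum of the density decreases at a bounded rate. This gives a solution for $V$ on some time interval.

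Let $T_*$ be the supremum of the existence times. Suppose that $T_*<\infty$ and $\rho\ge2\varrho>0$ on $[0,T_*)$. The solution then agrees with the solution for the limited law, whose density stays above $\varrho$ for some time after $T_*$. This contradicts the definition of $T_*$.

(c) Suppose $T_*<\infty$. Here $f$ denotes the untruncated flux, so $f(0+)=0$. Since $\rho\le K+AT_*$, the flux is bounded on $[0,T_*)$. Lemmas 1 and 2 give $e\le Cf(\rho)$ there. Choose $\varrho\in(0,\inf\rho_0]$ so that $Cf\le\inf a$ on $(0,\varrho]$. Integrating (18) over $\mathbb T$ gives $\int(\varrho-\rho(t))_+=0$ for all $t<T_*$. This contradicts (b). $\square$

### 5.3 Optimality of the rate

Take $L=\lambda=1$, $\varphi\equiv\rho_0\equiv1$, and $V(y)=\min\{y^m,1\}$ with $m\ge1$. Let $\psi$ be uniform on $[1/2,3/2]$, and let $\psi_0(z,r)=\int_r^\infty\psi$.

Then $\mu(t)=\psi_0$ is a stationary fluid solution, with $\rho=e=1$, $Q(t,x)=t$ and $X(t;s,z)=z+t-s$. Its flux equals the capacity $\max f=1$. Let $W^n(t)=n\int r\,d\mu^n_t$ be the workload, and let $\bar w=\int r\psi_0\,dr$.

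**Theorem 3.** In this example, for every sufficiently small $t>0$ there is $c>0$ such that, for each $x$, with probability tending to one,
$$
Q^n(t,x)\le t-c\Delta_n\qquad\text{and}\qquad W^n(t)\ge n\bar w+c\sqrt n\,(\log n)^{3/4}.
$$
Hence the rate in (16) is optimal, and $n^{-1/2}(W^n(t)-n\bar w)$ is not tight.

*Proof.* Apply Theorem 1 and Lemma 5 with $T=1$, and fix $t\le1/4$. The assertions below hold with probability tending to one. The constants $C$ and $c_1$ do not depend on $t$.

Up to time $t$, only initial vehicles have nominal departures. The arrival points and the nominal departure points are therefore independent Poisson processes of intensity $n$. Consider the parallelogram
$$
\{(0,x-t/2)+\alpha_1(1,0)+\alpha_2(1,1):\ 0\le\alpha_1,\alpha_2\le t/2\}
$$
in the $(\tau,z)$ plane. Each process has $nt^2/4+O(n\epsilon_n)$ points in it. Equalize the two numbers by discarding points at random, and apply Fact C in the coordinates $(-\alpha_1,\alpha_2)$.

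This gives a staircase that is the graph of a curve $\gamma$ from $(0,x-t/2)$ to $(t,x)$, with $\dot\gamma\in\{0,1\}$. In the part of the parallelogram where $z\ge\gamma(\tau)$, nominal departures exceed arrivals by at least $c_1tn\Delta_n$.

For $0<\eta\le\epsilon_n$, let $\Omega_\eta=\{0<\tau\le t,\ \gamma(\tau)-\eta<z\le x\}$. This region consists of that part of the parallelogram, a fixed triangle, and a strip of width $\eta$. The last two change the excess by $O(n\epsilon_n)$, by Chebyshev's inequality and (G2).

By (15), a vehicle with $\bar\theta_k\le t$ has $0\le\theta_k-\bar\theta_k\le b$, where $b=C(\epsilon_n+t\Delta_n)$. If its nominal departure is in $\Omega_\eta$ and its actual departure is not, then $-\epsilon_n\le q_k-\gamma(\bar\theta_k)\le b$. Counting these vehicles with (G2), we get, uniformly in $\eta$,
$$
\zeta^n(\Omega_\eta)\le-(c_1t-Ct^2)\Delta_n+O(\epsilon_n).
$$

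Next we bound the flow across the rear boundary of $\Omega_\eta$. Since $\dot x_k\le\min\{ny_k,1\}$ and $\dot\gamma\in\{0,1\}$, we have $\dot x_k-\dot\gamma\le(1-\dot\gamma)\min\{ny_k,1\}$. Therefore
$$
-n\int_0^{\epsilon_n}O^n(\gamma-\eta)\,d\eta=\int_0^t\sum_{k:\ 0<\gamma-x_k<\epsilon_n}(\dot x_k-\dot\gamma)\,d\tau\le(n\epsilon_n+1)\frac t2 .
$$
So $-O^n(\gamma-\eta)\le t/2+\epsilon_n$ for some $\eta\in(0,\epsilon_n]$.

Apply (7) to $\gamma-\eta$ and the constant curve $x$. On the latter, $O^n=-Q^n(t,x)$. The initial mass between the curves is at most $t/2+O(\epsilon_n)$, and the final mass is non-negative. Hence
$$
Q^n(t,x)\le t-(c_1t-Ct^2)\Delta_n+O(\epsilon_n).
$$
Since $\epsilon_n=o(\Delta_n)$, this proves the first claim for small $t$.

By Fubini's theorem, the measure of the set of $x$ where that claim fails tends to zero in probability. On this set, $Q^n\le t+C\Delta_n$ by (16). Thus $\int_{\mathbb T}Q^n(t,x)\,dx\le t-c\Delta_n/2$. Finally,
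$$
\frac{W^n(t)}n=\frac1n\sum_{s_k\le t}r_k-\int_{\mathbb T}Q^n(t,x)\,dx,
$$
and the first term on the right is $\bar w+t+O(\epsilon_n)$. The second claim follows after reducing $c$. $\square$

### 5.4 Throughput on the fluid scale

Let $V\not\equiv0$ be limited, and start from an empty road. Call $\lambda$ *sustainable* if there is $M<\infty$ such that, for every $T$,
$$
\Pr\big(N^n(t,\mathbb T)\le Mn\text{ for all }t\le T\big)\to1 .
$$
Let $\lambda_{\rm fl}$ be the supremum of the sustainable rates. This notion lets $n\to\infty$ before $T\to\infty$, so it differs from the infinite-horizon throughput of [15]. Put
$$
\bar\Psi(r)=\int_r^\infty\psi,\qquad\kappa(x)=\int_0^R\varphi(x-r)\bar\Psi(r)\,dr,\qquad f_{\max}=\sup_{y>0}\frac{V(y)}y .
$$
The continuous function $\kappa(x)$ is the mean number of times a trip passes $x$.

**Theorem 4.** For a limited law $V\not\equiv0$ and an empty road, under Assumption 1,
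$$
\lambda_{\rm fl}\le f_{\max}/\max\kappa .
$$
Equality holds if $f_{\max}=V(\bar y)/\bar y$, and also if $\varphi$ is uniform.

*Proof.* By Theorems 1 and 2, $\lambda$ is sustainable exactly when $\sup_t\int\rho(t)<\infty$.

The mass that arrives by time $t$ requires $\lambda\kappa(x)t$ passages of $x$. At most $f_{\max}t$ have taken place, and each unit of mass on the road requires at most $\lceil R/L\rceil$ more. Thus $\lceil R/L\rceil\int\rho(t)\ge(\lambda\max\kappa-f_{\max})t$, which gives the upper bound.

Now let $\lambda\max\kappa<f_{\max}$. If $f_{\max}=\bar v\bar\rho$, the flow $X=z+\bar v(t-s)$ has $\rho^X\le\lambda\kappa/\bar v<\bar\rho$. The flux is linear on this range, so the weak solution $\rho^X$ of (3) is an entropy solution. By Lemma 1, $\mu^X$ is the fluid solution, and its mass is bounded.

If $\varphi$ is uniform, then $\kappa$ is constant. By uniqueness, $\rho$ does not depend on $x$, and
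$$
\rho(t)=\frac\lambda L\int_0^t\bar\Psi\Big(\int_s^tv(\rho(\tau))\,d\tau\Big)ds .
$$
Choose $\rho_1$ with $f(\rho_1)>\lambda\kappa$. If $\rho\le\rho_1$ on $[0,t]$, then $\rho(t)\le\lambda\kappa/v(\rho_1)<\rho_1$. By continuity, $\rho$ never reaches $\rho_1$. $\square$

**Remark 2.** For $V(y)=\min\{y^m,\bar v\}$ with $m\ge1$, Theorem 4 gives $\lambda_{\rm fl}=\bar v^{1-1/m}/\max\kappa$. For $m=1$ without a speed limit, the throughput found in [15] is the reciprocal of the average of $\kappa$. With any fixed speed limit, the fluid-scale throughput is instead set by the busiest point of the ring.

## 6 Conclusions

For diffuse demand that covers the ring, the HTQ has the trip-structured LWR system (1) as its fluid limit. The limit is global in time for speed-limited laws, and holds for other laws while the density stays bounded away from zero. The rate $n^{-1/2}(\log n)^{3/4}$ is optimal over this class of models.

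Our results do not cover atomic distributions such as a point on-ramp, unlimited laws in the presence of a vacuum, or infinite horizons at fixed $n$. Theorem 3 uses a flux with a corner at capacity. It leaves room for a classical diffusion limit when the flux is smooth.

## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.
2. F. Bouchut, F. James. One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.* 32, 1998.
3. A. Bressan, K. T. Nguyen. Conservation law models for traffic flow on a network of roads. *Netw. Heterog. Media* 10, 2015.
4. P. Cardaliaguet, N. Forcadel. Microscopic derivation of a traffic flow model with a bifurcation. arXiv:2111.07619.
5. M. G. Crandall. The semigroup approach to first order quasilinear equations in several space variables. *Israel J. Math.* 12, 1972.
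6. M. G. Crandall, P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.* 43, 1984.
7. M. Di Francesco, M. D. Rosini. Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit. *Arch. Ration. Mech. Anal.* 217, 2015.
8. N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67, 2015. arXiv:1407.1157.
9. X. Gong, B. Piccoli, G. Visconti. Mean-field limit of a hybrid system for multi-lane multi-class traffic. arXiv:2007.14655.
10. H. C. Gromoll, A. L. Puha, R. J. Williams. The fluid limit of a heavily loaded processor sharing queue. *Ann. Appl. Probab.* 12, 2002.
11. H. Holden, N. H. Risebro. The continuum limit of Follow-the-Leader models: a short proof. *Discrete Contin. Dyn. Syst.* 38, 2018.
12. W.-L. Jin. Generalized bathtub model of network trip flows. *Transp. Res. Part B* 136, 2020.
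13. S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Math. USSR-Sb.* 10, 1970.
14. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
15. M. Motie, K. Savla. Service rate, busy period & throughput analysis of a horizontal traffic queue. arXiv:1604.06144.
16. G. F. Newell. A simplified theory of kinematic waves in highway traffic, part I. *Transp. Res. Part B* 27, 1993.
17. E. Radici, F. Stra. Deterministic particle method for nonlinear nonlocal scalar balance equations. arXiv:2411.07148.
18. W. T. Rhee, M. Talagrand. Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* 307, 1988.
19. P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 1986.

## 7 Appendix

We state three known results and then prove the estimates on the input.

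**Fact A (Entropy Solutions [5, 13]).** Let $f$ be locally Lipschitz, and let $\rho_0$ and $g$ be bounded and measurable. The equation $\partial_t\rho+\partial_xf(\rho)=g$ on $\mathbb T$ has a unique bounded weak solution in $C([0,T];L^1)$ with initial value $\rho_0$ such that, for every $\varrho\in\mathbb R$,
$$
\partial_t(\varrho-\rho)_++\partial_x\big(\mathbf 1_{\rho<\varrho}(f(\varrho)-f(\rho))\big)\le-\mathbf 1_{\rho<\varrho}\,g. \tag{18}
$$
It is the limit in $C([0,T];L^1)$, as $\nu\downarrow0$, of the solutions of $\partial_t\rho^\nu+\partial_xf(\rho^\nu)=g+\nu\partial_x^2\rho^\nu$ with the same initial value. Both $\rho$ and $\rho^\nu$ lie between $\inf\rho_0+t\inf g$ and $\sup\rho_0+t\sup g$. For $t>0$, the functions $\rho^\nu$ and $\partial_x\rho^\nu$ are continuous, and $|\partial_x\rho^\nu|\le C_\nu t^{-1/2}$.

The passage from smooth to measurable sources follows from the $L^1$ contraction, and the last sentence follows from the usual heat kernel estimates.

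**Fact B (Minimax Matching [8, Theorem 1.1], extending [14]).** Consider a probability density on a rectangle that is bounded above and bounded away from zero. For each $\alpha>0$ there is $C$ with the following property. With probability $1-O(N^{-\alpha})$, the density can be coupled with the empirical measure of $N$ independent samples so that no mass moves farther than $C\Delta_N$.

**Fact C (Up-Right Matching [18, 19]).** Take two independent samples of $N$ uniform points in the unit square. A point of the first sample may be matched only to a point of the second that lies above it and to its right. There is an absolute constant $c>0$ such that, with probability tending to one, every matching leaves at least $cN\Delta_N$ points of the first sample unmatched.

By Hall's theorem, some finite union of closed upper-right quadrants then contains at least $cN\Delta_N$ more points of the first sample than of the second.

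**Lemma 5 (Regularity of the Input).** In the setting of Theorem 1, extend $\phi$ by zero to $r\le0$. Let $\bar\zeta^n$ be the net input with nominal departures in place of actual ones. There is $C$ such that, for large $n$, the following hold with probability at least $1-n^{-\alpha}$.

- (G1) $\bar\zeta^n-\zeta$ is $(C\epsilon_n,C\Delta_n)$-small on $[0,T]$.
- (G2) Every space-time rectangle with both sides at least $\epsilon_n$ contains at most $Cn\cdot\text{area}$ arrival points and nominal departure points with times in $(0,T]$.
- (G3) For all $t\le T$, all arcs $J$ of length $\epsilon_n$, and all $b\in[\epsilon_n,1/2]$,
$$
\#\{k:\ s_k\le t,\ q_k\in J,\ |X_k(t)-q_k|\le b\}\le Cn\epsilon_nb .
$$
- (G4) At most $Cn$ vehicles have $s_k\le T$, and for all $t\le T$,
$$
\Big|\frac1n\sum_{s_k\le t}\phi\big(X_k(t),q_k-X_k(t)\big)-\iint\phi\,\mu(t)\Big|\le C\epsilon_n .
$$

*Proof.* The flow $X$ is deterministic. By Lemma 2(a), the nominal departures in $[0,T]$ form a Poisson process of intensity $ne$, with $e$ bounded.

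Each count in (G2) and (G3) is a Poisson variable, or a sum of two, with mean at most of the stated order. For (G3) this follows from Lemma 1. The stated orders are at least $n\epsilon_n^2=\log n$. So, for large $C$, each bound fails with probability below any prescribed power of $1/n$.

It suffices to check polynomially many bounds. Enlarge rectangles and arcs to a grid of mesh $\epsilon_n$. In (G3), also round $t$ up to the grid or to $T$, increase $b$ by $\bar v\epsilon_n$, and round $b$ up. A union bound proves (G2) and (G3).

Bernstein's inequality gives the bound on the number of vehicles, and gives the estimate in (G4) at the grid times. Between consecutive grid times, both terms change by at most $C\epsilon_n$, by (G2) and the speed bound. This proves (G4).

For (G1), Bernstein's inequality and a grid show that the initial discrepancy is at most $C\epsilon_n$ on every arc. Lemma 4(a) handles this part.

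It remains to compare the empirical measure of a Poisson process of intensity $ng$ on $[0,T]\times\mathbb T$ with $g$, where $g$ is $a$ or $e$. Adding and subtracting an independent Poisson process of intensity $n$ reduces this to the case $1\le g\le C$. Outside an event of arbitrarily small polynomial probability, two things hold. The number $N$ of points satisfies $|N-n\int g|\le Cn\epsilon_n$. And, by Fact B conditionally on $N$, the measure $Ng/(n\int g)$ can be coupled with the empirical measure over distances at most $\ell=C\Delta_n$.

For this coupling, a pair counted in (8) has its first point in $[t-2\ell,t+\ell]\times J$. So (8) holds with $\beta=C\ell$, and Lemma 4(b) applies. The remaining difference between $Ng/(n\int g)$ and $g$ has total variation at most $C\epsilon_n$, and Lemma 4(a) applies to it. Adding the parts proves (G1). $\square$
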